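# THE LIMITS OF SMOOTHING IN MANDEL'S TWO-GRID METHOD FOR A NONSYMMETRIC OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the convergence of Mandel's two-grid method (TWG) depends on the number $\nu$ of damped projected Jacobi steps. The operator is $-\Delta+\beta\cdot\nabla$, with $\beta$ bounded and divergence free, on uniform grids in $(0,1)^d$. We take the worst case over all discrete data, let $h\to0$, and then let $\nu\to\infty$. The local convergence factor of nondegenerate problems has exact order $\nu^{-1/2}$ for $d=1$ and is asymptotic to $2(1+\ln2)/\ln\nu$ for $d=2$. For $d=3$ it tends to $25/32-3/(16\pi^2W^2)=0.70689\ldots$, where $W$ is Watson's integral. The global energy contraction of one cycle obeys the same laws without nondegeneracy, provided that $\|\beta\|_\infty\le3.5$ when $d=3$.

## §1. The Two-Grid Algorithm

Let $\Omega=(0,1)^d$, $d\le3$, and $Lu=-\Delta u+\beta\cdot\nabla u$, where $\operatorname{div}\beta=0$ and $|\beta(x)|\le B$. We study the obstacle problem

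$$Lu\ge f,\quad u\ge c,\quad (u-c)(Lu-f)=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.\tag{1.1}$$

We use linear elements on the Kuhn triangulations of gridlengths $h$ and $2h$, in which each cube is cut into $d!$ simplices around the diagonal $\mathbf 1=(1,\dots,1)$. Both grids are indexed by integer points, so that the coarse node $k$ is the fine node $2k$. Errors and corrections are extended by zero to $\mathbb Z^d$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $\ell^2$ product and norm, and $|v|_1^2=\sum(v_i-v_j)^2$, summed over the edges of $\mathbb Z^d$. After scaling, the discrete problem is

$$Au\ge f,\quad u\ge c,\quad (u-c,Au-f)=0.\tag{1.2}$$

Here $A=A_0+N$, $A_0$ is the $(2d+1)$-point Laplacian, $(A_0v,v)=|v|_1^2$, and

$$N^T=-N,\qquad \|Nv\|\le Bh|v|_1.\tag{1.3}$$

Nothing else about $N$ is used. Central differences with constant $\beta$, which are diagonally dominant for small $h$, are therefore covered too.

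Let $\Xi=\{0,1\}^d\cup\{0,-1\}^d$. The prolongation $P$ has $p_{ik}=1$ for $i=2k$, $p_{ik}=1/2$ for the other $i\in2k+\Xi$, and $p_{ik}=0$ elsewhere. Nestedness and Jensen's inequality give

$$|Py|_1^2=2^{d-2}|y|_1^2,\qquad\|Py\|^2\le2^d\|y\|^2.\tag{1.4}$$

Fix $0<\omega<1$ and put $\tau=\omega/(2d)$. One cycle of TWG, started from $u\ge c$, has two steps.

(1) Smoothing (PJOR): repeat $\nu$ times $u\leftarrow\max\{c,\,u-\tau(Au-f)\}$.

(2) Correcting: put $c_{H,k}=\max\{c_i-u_i:p_{ik}>0\}$ and set $u\leftarrow u+Pw$, where

$$w\ge c_H,\qquad\big(A(u+Pw)-f,\,P(z-w)\big)\ge0\quad\text{for all }z\ge c_H.\tag{1.5}$$

Post-smoothing can be counted as part of the next cycle.

The method is due to Mandel [2]. Zeng [1] extended it to nonsymmetric diagonally dominant problems and obtained convergence for sufficiently large $\nu$. The bound in [1] tends to zero with $\nu$ on a fixed grid, but gives nothing for fixed $\nu$ as $h\to0$. For equations, the factor is $O(1/\nu)$ uniformly on fine grids [3]. We ask what replaces this law when there is an obstacle.

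For symmetric problems, rates for this and related methods were proved by Kornhuber [4], Tai [5], Badea, Tai and Wang [6] and Badea [7]; see the survey [8]. Park [9] recently found the sharp dependence of the multilevel rate on $h$. To our knowledge, the dependence on $\nu$ has not been determined even for $\beta=0$.

We measure convergence in two ways. Let $u^*$ solve (1.2), and put

$$\lambda^*=Au^*-f,\qquad F(e)=\tfrac12|e|_1^2+(\lambda^*,e).$$

If $e=u-u^*$ with $u\ge c$, both terms are nonnegative. For $\beta=0$, $F(e)$ is the energy error. The *global factor* $\theta_h(\nu)$ is the supremum of $F(e^{\rm new})/F(e^{\rm old})$ for one cycle, over all $f$, $c$ and feasible starting vectors other than $u^*$.

Next suppose that (1.2) is nondegenerate, that is, $\lambda^*>0$ outside $\Lambda=\{i:u_i^*>c_i\}$. Near $u^*$, one smoothing step removes the error outside $\Lambda$, and (1.5) gives $w_k=0$ unless $2k+\Xi\subset\Lambda$. Let $V_c$ be the span of the columns of $P$ supported in $\Lambda$. On small errors in $\ell^2(\Lambda)$ the cycle is the linear map

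$$T=(I-\Pi)S^\nu,\qquad S=I-\tau A_\Lambda,$$

where $A_\Lambda$ is the principal submatrix and $\Pi$ is the Galerkin projection onto $V_c$. Every set $\Lambda$ occurs: take $c=-1$, $f=0$ on $\Lambda$, and $c=0$, $f=-1$ elsewhere. The *local factor* $\rho_h(\nu)$ is the largest spectral radius of $T$ over all $\Lambda$.

We say that a factor *obeys the law* (1.6) if its lower and upper limits as $h\to0$, each denoted by $Q(\nu)$, satisfy as $\nu\to\infty$

$$\begin{cases}Q(\nu)\asymp\nu^{-1/2},&d=1,\\[2pt] Q(\nu)\sim 2(1+\ln2)/\ln\nu,&d=2,\\[2pt] Q(\nu)\to Q_*=\dfrac{25}{32}-\dfrac{3}{16\pi^2W^2},&d=3.\end{cases}\tag{1.6}$$

Here $W=\pi^{-3}\int_{[0,\pi]^3}(3-\sum_j\cos\zeta_j)^{-1}d\zeta=0.505462\ldots$. In §4 we prove this law for $\rho_h$ with any $B$, and for $\theta_h$ if $d\le2$ or $B\le3.5$.

Approximation by local minima of the positive and negative parts of the error goes back to [5, 6]. Our main new tool is such an approximation with the best energy constant (§3). The lower bounds use a lattice version of the "crushed ice" domains of Rauch and Taylor [10].

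Below, $C$ and $c_0$ denote positive constants depending only on $\omega$ and $B$.

## §2. The Smoothing and Correcting Steps

**Lemma 2.1.** *Let $\nu$ be large and $h\le1/\nu$. Let $e$ be the error after $\nu$ smoothing steps from a feasible vector with error $e^0$. Then $A_0e+\lambda^*=\lambda+r$, where $\lambda\ge0$, $e_i\le0$ whenever $\lambda_i>0$, and*

$$F(e)\le(1+C/\nu)F(e^0),\qquad\|r\|^2\le CF(e^0)/\nu.$$

*Proof.* The increments are $\delta^j=e^{j+1}-e^j=-\tau(Ae^j+\lambda^*-\lambda^{j+1})$, where $\lambda^{j+1}\ge0$ is supported on the contact set of the new iterate. Hence $(\lambda^{j+1},\delta^j)\le0$. From $|v|_1^2\le4d\|v\|^2$ and (1.3),

$$F(e^{j+1})-F(e^j)\le-\frac{1-\omega}{\tau}\|\delta^j\|^2+Bh|e^j|_1\|\delta^j\|\le-c_0\|\delta^j\|^2+Ch^2F(e^j).$$

Thus $F(e)+c_0\sum_{j<\nu}\|\delta^j\|^2\le(1+C/\nu)F(e^0)$.

For small $h$ we have $\tau\|Av\|^2\le\tau(2\sqrt d+Bh)^2|v|_1^2\le2|v|_1^2$, so $\|I-\tau A\|\le1$. The smoothing step is therefore nonexpansive, and $\|\delta^j\|$ is nonincreasing. This gives $\|\delta^{\nu-1}\|^2\le CF(e^0)/\nu$. Take $\lambda=\lambda^\nu$ and $r=-\tau^{-1}(I-\tau A)\delta^{\nu-1}-Ne$. ∎

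**Lemma 2.2.** *Let $e'=e+Pw$ be the corrected error. If $z\ge c_H$ and $v=e+Pz$, then*

$$F(e')\le F(v)+\tfrac12B^2h^2\|v\|^2.$$

*Proof.* By (1.5), $F(v)-F(e')\ge\frac12|v-e'|_1^2-(Ne',v-e')$. By (1.3),

$$|(Ne',v-e')|=|(N(v-e'),v)|\le Bh|v-e'|_1\|v\|.$$

Young's inequality completes the proof. ∎

For a fine function $v$ put $\underline v_k=\min_{\xi\in\Xi}v_{2k+\xi}$. We call $y=y^+-y^-$ *subordinate* to $e$ if $0\le y^\pm\le\underline{e^\pm}$. Such a $y$ is supported on interior coarse nodes. The sets $2k+\Xi$ of adjacent coarse nodes intersect, so $y$ cannot have opposite signs at them. Hence

$$|Py|_1^2=|Py^+|_1^2+|Py^-|_1^2,\qquad\text{while}\qquad|e^+|_1^2+|e^-|_1^2\le|e|_1^2.\tag{2.1}$$

**Lemma 2.3.** *Let $e$ be as in Lemma* 2.1, *let $y$ be subordinate to $e$, and let $0\le t\le1$. Then $-ty\ge c_H$ and*

$$F(e-tPy)\le\frac{(1-t)^2}2|e|_1^2+\frac{t^2}2\big(|Py|_1^2-|e|_1^2\big)+(1-t)(\lambda^*,e)+\|r\|\,\|e-Py\|.\tag{2.2}$$

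*Proof.* The first claim follows from $c-u\le-e^+$. Let $q=e-Py$. Expanding the square gives (2.2) as an equality, with the last term replaced by $t(A_0e+\lambda^*,q)=t(\lambda+r,q)$. Since $0\le Py^\pm\le e^\pm$, each $q_i$ lies between $0$ and $e_i$. Therefore $(\lambda,q)\le0$. ∎

## §3. A Sharp Inequality for the Coarse Obstacle

In this section $d=2$ or $3$, and $\Delta$ is the Laplacian of $\mathbb Z^d$. Put $\varphi_t(m)=e^{-2t}I_m(2t)$, where $I_m$ is the modified Bessel function, and $\varphi_t(x)=\prod_j\varphi_t(x_j)$. The kernel of $(\mu-\Delta)^{-1}$ is

$$G_\mu(x)=\int_0^\infty e^{-\mu t}\varphi_t(x)\,dt.$$

We use the following known facts.

(a) For $m\ge0$, the ratio $\varphi_t(m+1)/\varphi_t(m)$ is less than $1$ and increases with $t$ [12]. Thus $G_\mu$ decreases in each $|x_j|$. Also, by Chebyshev's integral inequality, the mean of an increasing function of $t$ with weight $e^{-\mu t}\varphi_t(x)$ increases in each $|x_j|$.

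(b) For $d=2$ and $\mu\to0$, we have $G_\mu(0)=\frac1{4\pi}\ln\frac1\mu+\text{const}+o(1)$ and

$$G_\mu(0)-G_\mu(x)\to a(x)=\int_0^\infty(\varphi_t(0)-\varphi_t(x))\,dt.$$

Here $a(1,0)=1/4$, $a(1,1)=1/\pi$, and $a(x)=\frac1{2\pi}\ln|x|+\text{const}+o(1)$ at infinity [13].

(c) For $d=3$, $G_\mu\to G=G_0$ and $G(x)\sim1/(4\pi|x|)$ [13]. By [14],

$$G(0)=\frac W2,\qquad G(1,1,0)=\frac{5W}{24}-\frac1{4\pi^2W},\qquad G(\mathbf 1)=\frac3{8\pi^2W}-\frac W{16}.$$

With $-\Delta G=\delta_0$, these give the following values.

| $x$ | 000 | 100 | 110 | 111 | 200 | 211 |
|---|---|---|---|---|---|---|
| $G(x)$ | 0.25273 | 0.08606 | 0.05519 | 0.04358 | 0.04289 | 0.03197 |

A contact at the fine node $\mathbf 1$ blocks the two coarse nodes $0$ and $\mathbf 1$. The ratio of the corresponding capacities is

$$K_\mu=2^{d-2}\kappa_\mu,\qquad\kappa_\mu=\frac{2G_\mu(0)}{G_{4\mu}(0)+G_{4\mu}(\mathbf 1)}.$$

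By (b) and (c), as $\mu\to0$,

$$K_\mu-1\sim\frac{2(1+\ln2)}{\ln(1/\mu)}\quad(d=2),\qquad K_\mu\to K=\frac{4G(0)}{G(0)+G(\mathbf 1)}=3.4117\ldots\quad(d=3),\tag{3.1}$$

and $1-1/K=Q_*$. We shall show that no configuration is worse than this single contact.

**Lemma 3.1.** *For all $t>0$ and $m\in\mathbb Z$, $\;2\varphi_{4t}(2m)\le\big(1+C/(1+t)\big)\varphi_t(m)$.*

*Proof.* Let $m\ge0$. From $t^m/m!\le I_m(2t)\le e^{2t}t^m/m!$, the ratio $2\varphi_{4t}(2m)/\varphi_t(m)$ is at most $2e^{18t}$. So we may assume that $t$ is large.

Put $y=m/(2t)$, $b=\sqrt{m^2+4t^2}$ and $J(y)=\int_0^y\operatorname{arsinh}s\,ds$. Shifting the contour in the Fourier integral to the saddle point gives

$$\varphi_t(m)=\frac{e^{-2tJ(y)}}{2\pi}\int_{-\pi}^{\pi}e^{-b(1-\cos\zeta)}\cos\big(m(\sin\zeta-\zeta)\big)\,d\zeta=\frac{e^{-2tJ(y)}}{\sqrt{2\pi b}}\big(1+O(1/b)\big).$$

The error is uniform, because the last cosine is $1+O(b^2\zeta^6)$. The ratio is therefore

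$$\Big(\frac{1+y^2}{1+y^2/4}\Big)^{1/4}e^{-2t[4J(y/2)-J(y)]}\big(1+O(1/t)\big).$$

Let $s=\min(y^2,1)$. The first factor is at most $e^s$. The derivative of $4J(y/2)-J(y)$ is positive and is asymptotic to $y^3/8$ at $0$, so $4J(y/2)-J(y)\ge c_0s^2$. Finally, $s-2c_0ts^2\le C/t$. ∎

**Lemma 3.2.** *There is an $R$ such that, for all small $\mu$,*

$$G_\mu(2n+\eta)\le\kappa_\mu G_{4\mu}(n)\qquad\text{if }|n|_\infty\ge R,\ |\eta|_\infty\le2.$$

*Proof.* We have $K_\mu\ge1+c_0/G_\mu(0)$ by (3.1). It suffices to show, for any $\varepsilon>0$, that for large $R$ and then small $\mu$,

$$G_\mu(x+\eta)\le\Big(1+\frac\varepsilon{G_\mu(0)}\Big)G_\mu(x),\qquad G_\mu(2x)\le2^{2-d}\Big(1+\frac\varepsilon{G_\mu(0)}\Big)G_{4\mu}(x)\tag{3.2}$$

whenever $|x|_\infty\ge R$.

As $\mu\to0$, the quantity $G_\mu(0)[G_\mu(x+\eta)/G_\mu(x)-1]$ tends to $a(x)-a(x+\eta)$ for $d=2$, and to $G(0)[G(x+\eta)/G(x)-1]$ for $d=3$. Both limits vanish at infinity. So the first inequality holds on the finite set $|x|_\infty=R$. The maximum principle for $\mu-\Delta$ extends it to $|x|_\infty\ge R$.

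For the second inequality, Lemma 3.1 gives

$$G_\mu(2x)=4\int_0^\infty e^{-4\mu t}\varphi_{4t}(2x)\,dt\le2^{2-d}\int_0^\infty e^{-4\mu t}\Big(1+\frac C{1+t}\Big)\varphi_t(x)\,dt.$$

By (a), the mean of $1/(1+t)$ with weight $e^{-4\mu t}\varphi_t(x)$ is at most its value at $x_R=(R,0,\dots,0)$. The one-dimensional kernel decreases in $|m|$ and has variance $2t$, so $\varphi_t(R)\le3t/R^3$. It is also at most $C(1+t)^{-1/2}$. Splitting the integral at $t=R^2$, we bound the mean by $CR^{-2}/G_{4\mu}(x_R)$. Since $\lim_{\mu\to0}G_\mu(0)/G_{4\mu}(x_R)\le CR$, (3.2) follows. ∎

**Lemma 3.3.** *For all small $\mu$, every choice of nodes $i(k)=2k+\xi_k$ with $\xi_k\in\Xi$, and every nonnegative $\sigma\in\ell^2(\mathbb Z^d)$,*

$$\sum_{k,l}\sigma_k\sigma_lG_\mu\big(i(k)-i(l)\big)\le\kappa_\mu\sum_{k,l}\sigma_k\sigma_lG_{4\mu}(k-l).\tag{3.3}$$

*Proof.* Write $n=k-l$, $x=i(k)-i(l)$ and $M_{kl}=\kappa_\mu G_{4\mu}(n)-G_\mu(x)$. We must show that $\sum M_{kl}\sigma_k\sigma_l\ge0$.

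The diagonal entries equal $m_0=\frac12\kappa_\mu(G_{4\mu}(0)-G_{4\mu}(\mathbf 1))>0$. Each fine node is chosen at most twice. If $x=0$ and $k\ne l$, then $n\in\Xi$ and

$$M_{kl}=-m_0+\kappa_\mu\big(G_{4\mu}(n)-G_{4\mu}(\mathbf 1)\big)\ge-m_0.\tag{3.4}$$

So the diagonal block belonging to each fine node contributes a nonnegative amount.

Now let $x\neq0$. Lemma 3.2 gives $M_{kl}\ge0$ for $|n|_\infty\ge R$. Only finitely many pairs $(n,x)$ remain, and we examine their limits as $\mu\to0$. Let $\bar n$ be $n$ with its entries $\pm1$ replaced by $0$. Then $|x_j|\ge|\bar n_j|$ for all $j$.

*Case $d=2$.* Here $M_{kl}\to\frac1{2\pi}+a(x)-a(n)$. If $|n|_\infty=1$, then $a(n)-a(x)\le\frac1\pi-\frac14$. If $|n|_\infty\ge2$, the same bound holds, because $a(x)\ge a(\bar n)$ and

$$a(m,1)-a(m,0)=\int_0^\infty\varphi_t(m)\big(\varphi_t(0)-\varphi_t(1)\big)\,dt$$

decreases in $m\ge1$. All the limits are thus at least $\frac14-\frac1{2\pi}>0$.

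*Case $d=3$.* Here $\kappa_\mu\to\kappa=1.7058\ldots$. If $|n|_\infty\ge2$, then $G(n)/G(\bar n)$ is at least the mean of $(\varphi_t(1)/\varphi_t(0))^2$ with weight $\varphi_t(\bar n)$. By (a), this is at least $G(2,1,1)/G(2,0,0)>1/\kappa$. So the limit of $M_{kl}$ is positive.

If $|n|_\infty=1$, we use

$$\kappa G(1,1,0)>G(1,0,0),\qquad\kappa G(\mathbf 1)>G(1,1,0)>G(2,0,0).$$

The limit is positive unless $n$ has three nonzero entries and $x$ is a unit vector. For such an exceptional pair, the limit is $\kappa G(\mathbf 1)-G(1,0,0)>-0.012$.

In an exceptional pair, after exchanging $k$ and $l$ if necessary, $\xi_k=-n=\pm\mathbf 1$, and $\xi_l$ has exactly two nonzero entries, of the opposite sign. The partner of either node $j$ is $j+\operatorname{sign}(\xi_j)\mathbf 1$. So each node belongs to at most one exceptional pair.

The node $k$ is alone in its block, since only $l$ could share $i(k)$. The node $l$ is either alone or in a block with a node $l'$, where $l-l'$ is of type $(1,1,0)$. By (3.4), each of these blocks contributes at least $0.019$ times the sum of its $\sigma_j^2$, because

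$$\lim m_0>\kappa\big(G(1,1,0)-G(\mathbf 1)\big)>0.019.$$

This absorbs all the terms $2M_{kl}\sigma_k\sigma_l\ge-0.012(\sigma_k^2+\sigma_l^2)$. ∎

Equality holds in (3.3) for $\sigma=\delta_0+\delta_{\mathbf 1}$ and $i(0)=i(\mathbf 1)=\mathbf 1$.

**Lemma 3.4.** *Let $\mu$ be small, let $v\ge0$ have finite support, and put $\ell=\mu(\mu-\Delta)^{-1}v$. There is a $y$ with $0\le y\le\underline v$ such that*

$$|Py|_1^2\le(K_\mu+C\sqrt\mu)|v|_1^2-(K_\mu-1)|\ell|_1^2,\qquad\|v-Py\|^2\le C|v|_1^2/\mu.$$

*Proof.* Write $\|\cdot\|_\mu^2=|\cdot|_1^2+\mu\|\cdot\|^2$ and $s=v-\ell$. Then $-\Delta\ell=\mu s$, and so

$$|v|_1^2=|\ell|_1^2+\mu\|s\|^2+\|s\|_\mu^2.\tag{3.5}$$

Choose $i(k)\in2k+\Xi$ with $s_{i(k)}=\underline s_k$. Let $Y$ minimize $\|Y\|_{4\mu}$ subject to $Y\ge-\underline s$, and put $\sigma=(4\mu-\Delta)Y\ge0$. Complementarity, the Cauchy–Schwarz inequality and (3.3) give

$$\|Y\|_{4\mu}^2=-\sum_k\sigma_ks_{i(k)}\le\sqrt{\kappa_\mu}\,\|s\|_\mu\|Y\|_{4\mu}.$$

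By (1.4), $\|PY\|_\mu^2\le K_\mu\|s\|_\mu^2$. Using (3.5) and $K_\mu\ge1$, we obtain

$$\begin{aligned}|\ell-PY|_1^2&=|\ell|_1^2-2\mu(s,PY)+|PY|_1^2\\&\le|\ell|_1^2+\mu\|s\|^2+\|PY\|_\mu^2\le K_\mu|v|_1^2-(K_\mu-1)|\ell|_1^2.\end{aligned}$$

Next let $g=\ell-P\underline\ell$. It is the sum of $\ell-P(\ell_{2\cdot})$ and the prolongation of $\max_\xi(\ell_{2k}-\ell_{2k+\xi})$. The first term consists of second differences of $\ell$. The differences in $k$ of the maximum are bounded by second differences of $\ell$. By Parseval's identity, all these have norm at most $C\|\Delta\ell\|$. Thus

$$\|g\|\le C|\ell|_1,\qquad|g|_1\le C\mu\|s\|\le C\sqrt\mu\,|v|_1.$$

The function $\tilde y=\underline\ell-Y$ satisfies $\tilde y\le\underline v$, $P\tilde y=\ell-PY-g$ and $v-P\tilde y=s+PY+g$. Hence it obeys both estimates. So does $y=\max(\tilde y,0)$, because $|y|_1\le|\tilde y|_1$ and $P\tilde y\le Py\le v$. ∎

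## §4. The Convergence Factors of TWG

Put $\varepsilon_\nu=\nu^{-1/2}$ for $d=1$, and $\varepsilon_\nu=(\ln\nu)^{-2}$ for $d=2,3$.

**Lemma 4.1.** *The error $e$ of Lemma* 2.1 *has a subordinate $y$ for which $q=e-Py$ satisfies*

$$F(q)\le\gamma_\nu F(e^0),\qquad\|q\|^2\le C\nu\varepsilon_\nu^2F(e^0).$$

*The numbers $\gamma_\nu$ are independent of $h$, $f$, $c$ and $e^0$. They satisfy $\gamma_\nu=C\nu^{-1/2}$ for $d=1$, $\gamma_\nu\sim2(1+\ln2)/\ln\nu$ for $d=2$, and $\gamma_\nu\to K-1$ for $d=3$.*

*Proof.* For $d=2,3$, apply Lemma 3.4 to $e^+$ and $e^-$ with $\mu=(\ln\nu)^4/\nu$. This gives the bound for $\|q\|$. By (2.1) and (2.2) with $t=1$,

$$F(q)\le(K_\mu-1+C\varepsilon_\nu)F(e^0).$$

Now use (3.1).

For $d=1$, take $y^\pm=\underline{e^\pm}$. Then $\|q\|\le C|e|_1$. Let $v=e^+$ or $e^-$, and $s_i=v_{i+1}-v_i$. Since $\lambda=0$ where $e>0$, and $\lambda^*=0$ where $e<0$, Lemma 2.1 gives $s_{i-1}-s_i\le|r_i|$ on $\mathbb Z$, with $r$ extended by zero.

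The finitely supported sequence $s_i|s_i|$ thus decreases by at most $|r_i|(|s_{i-1}|+|s_i|)$ at step $i$. Its total variation, and hence that of $s_i^2$, is at most $4\|r\|\,|v|_1$. Consequently

$$|P\underline v|_1^2\le2\sum_k\max_{2k-1\le i\le2k+2}s_i^2\le|v|_1^2+C\|r\|\,|v|_1.$$

Now (2.1) and (2.2) give $F(q)\le C\|r\|\,|e|_1\le C\nu^{-1/2}F(e^0)$. ∎

**Lemma 4.2.** *For every $B$, the lower limits of $\rho_h(\nu)$ and $\theta_h(\nu)$ as $h\to0$ are, as $\nu\to\infty$, at least*

$$c_0\nu^{-1/2}\quad(d=1),\qquad\frac{2(1+\ln2)-o(1)}{\ln\nu}\quad(d=2),\qquad Q_*-o(1)\quad(d=3).$$

*Proof.* Fix a finite set $\Lambda$ of nodes with positive coordinates. As $h\to0$, (1.3) shows that $T\to T_0=(I-\Pi_0)S_0^\nu$, the matrix for $N=0$.

Let $\alpha$ and $\alpha_c$ be the minima of $|v|_1^2/\|v\|^2$ on $\ell^2(\Lambda)$ and on $V_c$. Let $\psi$ be an eigenvector for $\alpha$ with $|\psi|_1=1$. Then

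$$|\Pi_0\psi|_1^2=\alpha(\psi,\Pi_0\psi)\le\sqrt{\alpha/\alpha_c}\,|\Pi_0\psi|_1.$$

So $x=(I-\Pi_0)\psi$ satisfies $(A_0x,\psi)=|x|_1^2\ge1-\alpha/\alpha_c$.

To bound $\theta_h$, start the cycle from a small multiple of $\psi$. To bound $\rho_h$, take the Rayleigh quotient at $x$ of the $A_0$-selfadjoint matrix $T_0(I-\Pi_0)$, which has the same spectral radius as $T_0$. Since the spectrum of $S_0$ lies in $[1-2\omega,1]$, we get

$$\liminf_{h\to0}\theta_h\ge(1-\tau\alpha)^{2\nu}\Big(1-\frac\alpha{\alpha_c}\Big),\qquad\liminf_{h\to0}\rho_h\ge(1-\tau\alpha)^{\nu}\Big(1-\frac\alpha{\alpha_c}\Big)-|1-2\omega|^\nu.\tag{4.1}$$

Let $m=\lceil\sqrt\nu\,\rceil$. For $d=1$ take $\Lambda=\{2,\dots,2m\}$. Then $\alpha=4\sin^2\frac\pi{4m}$, and $\alpha_c\ge\sin^2\frac\pi{2m-2}$ by (1.4). Thus $\nu\alpha\le C$ and $1-\alpha/\alpha_c\ge2/m-O(m^{-2})$, as required.

For $d=2,3$, let $\Lambda$ be a large box with the points $\mathbf 1+2m\mathbb Z^d$ removed. Put $D(\zeta)=\sum_j(2-2\cos\zeta_j)$ and

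$$\Gamma_m=m^{-d}\sum_{\zeta\ne0}\frac1{D(\zeta)},\qquad\Gamma'_m(s)=m^{-d}\sum_{\zeta\ne0}\frac{\cos^2(\zeta\cdot\mathbf 1/2)}{D(\zeta)-s},$$

where $\zeta$ runs over the frequencies of the torus $(\mathbb Z/m\mathbb Z)^d$.

Let $g$ be the mean-zero Green function of the torus of side $2m$. The nonconstant function $g(0)-g(\cdot-\mathbf 1)$ vanishes at $\mathbf 1$, and its mean and its energy both equal $\Gamma_{2m}$. Restricting its periodic extension to a sufficiently large box gives

$$\alpha\le\frac1{(2m)^d\,\Gamma_{2m}}.\tag{4.2}$$

If $Py\in V_c$, the function $Y_k=(\sum_{n}y_{k+mn}^2)^{1/2}$ on the torus of side $m$ vanishes at $0$ and $\mathbf 1$. Moreover $\|Y\|=\|y\|$ and $|Y|_1\le|y|_1$. For $0\le s<\min_{\zeta\ne0}D(\zeta)$, the relation $Y_0+Y_{\mathbf 1}=0$ and the Cauchy–Schwarz inequality yield

$$|\hat Y(0)|^2\le m^d\,\Gamma_m'(s)\sum_{\zeta\ne0}\big(D(\zeta)-s\big)|\hat Y(\zeta)|^2.$$

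If $sm^d\Gamma'_m(s)\le1$, it follows that $|Y|_1^2\ge s\|Y\|^2$, and then $\alpha_c\ge s/4$ by (1.4).

The function $1/D(\zeta)-1/|\zeta|^2$ is bounded on $[-\pi,\pi]^d$. Comparing the sums with integrals gives, as $m\to\infty$,

$$\begin{aligned}&\Gamma_m=\tfrac1{2\pi}\ln m+\text{const}+o(1),\quad\Gamma_m-\Gamma_m'(0)\to\tfrac12a(\mathbf 1)=\tfrac1{2\pi}&&(d=2),\\&\Gamma_m\to G(0),\quad\Gamma_m'(0)\to\tfrac12\big(G(0)+G(\mathbf 1)\big)&&(d=3).\end{aligned}$$

Hence $s_0=1/(m^d\Gamma_m'(0))=o(m^{-2})$, and $\Gamma_m'(s_0)-\Gamma'_m(0)\le Cs_0m^{4-d}=o(1)$. The value $s=1/(m^d\Gamma_m'(s_0))\le s_0$ is admissible above. With (4.2) we conclude that

$$\nu\alpha\to0,\qquad\frac\alpha{\alpha_c}\le2^{2-d}\,\frac{\Gamma_m'(0)+o(1)}{\Gamma_{2m}}.$$

The right side is $1-(1+\ln2+o(1))/\ln m$ for $d=2$, and tends to $1/K$ for $d=3$. Insert this in (4.1). ∎

**Theorem 4.1.** *For $d\le3$, $0<\omega<1$ and every $B$, the local factor $\rho_h(\nu)$ obeys the law* (1.6).

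*Proof.* By Lemma 4.2, only the upper bound remains. As in Notay's analysis of linear two-grid methods [11], we test the eigenvalue equation with the residual of the eigenvector. All matrices are restricted to $\Lambda$ and products are Hermitian. Terms $O(h)$ may depend on $\nu$ but not on $\Lambda$.

Let $Tx=zx$, with $z\ne0$ and $|x|_1=1$. Then $Ax\perp V_c$ and $zx-S^\nu x\in V_c$. Write $(Nx,x)=\mathrm i\eta$, where $|\eta|\le C$ by (1.3) and Poincaré's inequality. We have $\|S^\nu x-S_0^\nu x\|=O(h)$ and $\|S_0^nx-x\|\le Cn$. Hence

$$\bar z(1+\mathrm i\eta)=(Ax,S^\nu x)=(A_0x,S_0^\nu x)+\mathrm i\eta+O(h).$$

Let $j$ be the largest even integer not exceeding $\nu/2$. Put $v=S_0^jx$, $E=|v|_1^2$ and $Z=E^2+\eta^2$. The real number $(A_0x,S_0^\nu x)$ has modulus at most $E$, so

$$|z|^2\le\frac Z{1+\eta^2}+O(h).\tag{4.3}$$

Apply Lemma 4.1 with $N=0$ and $j$ steps to a nondegenerate problem with inactive set $\Lambda$. As initial errors take small multiples of the real and imaginary parts of $v$. This gives a vector $q\in S_0^jv+V_c$ with

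$$|q|_1^2\le\gamma_jE,\qquad\|q\|^2\le Cj\varepsilon_j^2E.$$

Since $(Ax,S_0^{2j}x)=(Ax,q)$,

$$E+\mathrm i\eta=(A_0(x-v),q)+(A_0v,q)+O(h).$$

The spectrum of $S_0^j$ lies in $[0,1]$, so $|x-v|_1^2\le1-E$. Also $\|A_0v\|\le\max_{0\le s\le4d}\sqrt s\,|1-\tau s|^j\le Cj^{-1/2}$. Therefore

$$\sqrt Z\le\sqrt E\,\Big(\sqrt{\gamma_j(1-E)}+C\varepsilon_j\Big)+O(h).\tag{4.4}$$

Let $h\to0$ along a sequence on which $|z|\to\limsup\rho_h(\nu)$ and $E,\eta$ converge. This removes the terms $O(h)$.

Since $E\le\sqrt Z$, (4.3) and (4.4) give $|z|\le\sqrt Z\le(\sqrt{\gamma_j}+C\varepsilon_j)^2$. This settles $d=1,2$.

For $d=3$, every limit point as $\nu\to\infty$ satisfies $E^2\le Z\le(K-1)E(1-E)$. Thus $E\le1-1/K$, and

$$|z|^2\le\frac Z{Z+1-E^2}\le\frac{(K-1)E}{1+KE}\le\Big(1-\frac1K\Big)^2=Q_*^2.\qquad∎$$

**Theorem 4.2.** *Let $0<\omega<1$. If $d\le2$, or if $d=3$ and $B\le3.5$, the global factor $\theta_h(\nu)$ obeys the law* (1.6).

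*Proof.* Again only the upper bound remains. Lemma 2.2 with $z=-y$ and Lemma 4.1 give $\theta_h(\nu)\le\gamma_\nu+C\nu h^2$. This settles $d\le2$.

Let $d=3$, and take $\mu$ and $y$ from the proof of Lemma 4.1. Below, $o(1)$ refers to $h\to0$ with $\nu$ fixed, uniformly in the data.

For $v=e^\pm$, let $\ell$ and $s=v-\ell$ be as in Lemma 3.4. Choose a cutoff $0\le\chi\le1$ which equals $1$ on the grid cube, vanishes at lattice distance $h^{-1/2}$ from it, and has differences $O(h^{1/2})$. Where $\chi$ varies, $\ell=-s$. Hence $|\chi\ell|_1\le|\ell|_1+Ch^{1/2}\|s\|$.

The first Dirichlet eigenvalue of the enlarged cube is $(3\pi^2+o(1))h^2$. Since $v=\chi\ell+\chi s$ and $\|s\|^2\le|v|_1^2/\mu$, we get

$$3\pi^2h^2\|v\|^2\le|\ell|_1^2+o(1)|v|_1^2.$$

By Lemma 3.4 and (2.1),

$$|Py|_1^2-|e|_1^2\le(K_\mu-1)\big(|e|_1^2-3\pi^2h^2\|e\|^2\big)+\big(C\sqrt\mu+o(1)\big)|e|_1^2.$$

Take $t=1/K_\mu$ in Lemma 2.3 and $z=-ty$ in Lemma 2.2. We have $(1-t)^2+t^2(K_\mu-1)=1-t$ and $h\|e-tPy\|\le(1-t)h\|e\|+o(1)|e|_1$. Thus

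$$F(e')\le(1-t)F(e)+\frac{t^2(K_\mu-1)}2\big[(K_\mu-1)B^2-3\pi^2\big]h^2\|e\|^2+\big(C\varepsilon_\nu+o(1)\big)F(e^0).$$

Since $3\pi^2/(K-1)>12.27>3.5^2$, the bracket is negative for large $\nu$. Hence $\limsup_{h\to0}\theta_h(\nu)\le1-1/K_\mu+C\varepsilon_\nu$, which tends to $Q_*$. ∎

**Corollary 4.1.** *Under the conditions of Theorem* 4.2 *there is a $\nu_0$, depending only on $\omega$ and $B$, with the following property. For $\nu\ge\nu_0$ and $h\le h_0(\nu)$, every cycle of* TWG *satisfies $F(e^{\rm new})\le0.71\,F(e^{\rm old})$, for all $f$, $c$ and feasible starting vectors.*

**Remark.** The extremal contact sets in Lemma 4.2 live on the scale of the grid, so a fixed smooth obstacle may give faster convergence. For $d=3$ and $B>3.5$ we have determined the local factor, but have proved only the lower bound in (1.6) for the global one.

## References

[1]. J.P. Zeng, The convergence of multigrid methods for nonsymmetric elliptic variational inequalities, *J. Comput. Math.*, **11** (1993), 73–76.

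[2]. J. Mandel, A multilevel iterative method for symmetric, positive definite linear complementarity problems, *Appl. Math. Optim.*, **11** (1984), 77–95.

[3]. W. Hackbusch, Multi-Grid Methods and Applications, Springer, 1985.

[4]. R. Kornhuber, Monotone multigrid methods for elliptic variational inequalities I, *Numer. Math.*, **69** (1994), 167–184.

[5]. X.-C. Tai, Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities, *Numer. Math.*, **93** (2003), 755–786.

[6]. L. Badea, X.-C. Tai and J. Wang, Convergence rate analysis of a multiplicative Schwarz method for variational inequalities, *SIAM J. Numer. Anal.*, **41** (2003), 1052–1073.

[7]. L. Badea, Global convergence rate of a standard multigrid method for variational inequalities, *IMA J. Numer. Anal.*, **34** (2014), 197–216.

[8]. C. Gräser and R. Kornhuber, Multigrid methods for obstacle problems, *J. Comput. Math.*, **27** (2009), 1–44.

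[9]. J. Park, A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization, arXiv:2612.49630.

[10]. J. Rauch and M. Taylor, Potential and scattering theory on wildly perturbed domains, *J. Funct. Anal.*, **18** (1975), 27–59.

[11]. Y. Notay, Algebraic analysis of two-grid methods: the nonsymmetric case, *Numer. Linear Algebra Appl.*, **17** (2010), 73–96.

[12]. D.E. Amos, Computation of modified Bessel functions and their ratios, *Math. Comp.*, **28** (1974), 239–251.

[13]. F. Spitzer, Principles of Random Walk, 2nd ed., Springer, 1976.

[14]. M.L. Glasser and J. Boersma, Exact values for the cubic lattice Green functions, *J. Phys. A*, **33** (2000), 5017–5023.
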